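# Optimal Regularization From Samples: Sharp Limits for Distributionally Robust and Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, O'Reilly and Soh proposed choosing a gauge regularizer by minimizing its worst-case expectation over a Wasserstein ball, and they studied convexity as a second source of robustness. We determine how well such regularizers can be learned from $n$ samples. For data in the unit ball of $\mathbb R^d$ and a Wasserstein-1 radius $e^{-d}\le\epsilon\le1$, we find the best distribution-free approximation factor up to absolute constants. Against all star bodies it is $1+n^{-1/d}/\epsilon$, and the empirical robust program attains it. Against convex bodies it is the smaller of $1/\epsilon$ and
$$1+\sqrt{\frac{d}{\log(en\epsilon/\sqrt d)}}\quad\text{if } n\epsilon\ge\sqrt d,\qquad\qquad 1+\frac{d}{n\epsilon\log(e\sqrt d/(n\epsilon))}\quad\text{if } n\epsilon<\sqrt d .$$
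We attain this second rate with a new norm, obtained by averaging over a Gibbs measure on matrices. We also show that two natural empirical programs can miss it by a wide margin. If $\log(2n)\le d/(8\log(e^2/\epsilon))$, there are sources on which their minimizers are, up to a constant, no better than the Euclidean norm. This holds for the star program with any orthogonally invariant cost and for the convex Wasserstein-1 program, at every positive training radius.

## 1 Introduction

Regularizers for inverse problems are increasingly learned from examples. A learned regularizer is useful only if it assigns small values to signals outside the training set, including signals from a slightly shifted source. It is therefore important to know how many examples such a guarantee requires, and how this depends on the family of regularizers.

A geometric setting for this problem was introduced in [16]. There a regularizer is the gauge of a star body of unit volume, and it is scored by its expectation under the data distribution. On an empirical distribution this criterion memorizes the data. Leong, O'Reilly and Soh [15] examined two remedies: a worst-case expectation over a Wasserstein ball, and a convexity constraint. They showed that the robust solution moves from memorization toward the Euclidean norm as the radius grows. They also gave evidence that convex solutions are stable without further intervention, and asked for a formal account of this.

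Their analysis takes the nominal distribution as given. Applied to a sample, their bound for convex regularizers [15, Proposition 4.2] has an error proportional to the Wasserstein distance between the sample and the source. That distance can remain of constant order until $n$ is exponential in $d$. This leads to the question we address:

> *How close can any procedure come to the optimal robust regularizer from $n$ samples, and how much does convexity help?*

### 1.1 Measuring the Quality of a Learned Regularizer

Let $B$ be the Euclidean unit ball of $\mathbb R^d$ and $d_W$ the Euclidean Wasserstein-1 distance. For a star body $K$ with gauge $\|\cdot\|_K$, put
$$v(K)=\Big(\frac{\operatorname{vol}K}{\operatorname{vol}B}\Big)^{1/d},\qquad \Phi_\epsilon(K;P)=\sup_{d_W(Q,P)\le\epsilon}\mathbb E_Q\|x\|_K,\qquad R_\epsilon(K;P)=v(K)\,\Phi_\epsilon(K;P).$$
The *robust risk* $R_\epsilon$ is invariant under dilations of $K$. On bodies of unit volume it is a fixed multiple of the objective of [15]. Let $V_{\rm star}(P)$ and $V_{\rm conv}(P)$ be its infima over star bodies and over convex bodies.

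A *rule* is a measurable, possibly randomized map from $n$ independent samples of $P$ to a star body $\hat K$. For $\mathcal F\in\{{\rm star},{\rm conv}\}$ we study the minimax ratio
$$\Delta_{\mathcal F}=\inf_{\text{rules}}\ \sup_{P\text{ supported in }B}\ \frac{\mathbb E\,R_\epsilon(\hat K;P)}{V_{\mathcal F}(P)} .$$
A rule may return a nonconvex body even when the benchmark is convex. Throughout we assume
$$d\ge2,\qquad n\ge1,\qquad e^{-d}\le\epsilon\le1 .$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 1.2 Our Contributions

In Section 3 we show that $\Delta_{\rm star}\asymp1+n^{-1/d}/\epsilon$. The program of [15], run on the sample, attains this value, so against star bodies it can be improved by at most a constant factor.

Section 4 contains our main result, which determines $\Delta_{\rm conv}$ with no logarithmic gap. For a target ratio $\alpha$ with $C\le\alpha\le c\min\{\sqrt d,1/\epsilon\}$, the two results say that the number of samples needed is
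$$\Big(\frac{\Theta(1)}{\alpha\epsilon}\Big)^{d}\ \text{ against star bodies},\qquad\qquad \frac{\sqrt d}{\epsilon}\,e^{\Theta(d/\alpha^2)}\ \text{ against convex bodies}.$$
Thus convexity reduces the dependence on the radius from $\epsilon^{-d}$ to $\epsilon^{-1}$. A constant ratio still requires exponentially many samples.

In Section 5 we show that the empirical robust programs do not realize this gain. For example, let $\epsilon=d^{-a}$ and $n=d^{b}$, with fixed $a>1/2$ and $b>a+1/2$, and let $d$ be large. Then $\Delta_{\rm conv}$ has order $\sqrt{d/\log d}$. The minimizers of the star and convex programs have worst-case ratio at least $cd^{a}$ against convex bodies, however the training radius is tuned.

### 1.3 Related Work

**Optimal regularization.** The paper [16] proves consistency of empirical minimizers over well-conditioned star bodies, and gives additive generalization bounds in terms of metric entropy. Metya, Leong and Soh [18] give optimality conditions and gradient flows for the optimal convex regularizer of a given distribution. We are not aware of earlier minimax lower bounds for the robust problem of [15].

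**Small sets containing the data.** Gao, Shan, Srinivas and Vijayaraghavan [12, 13] learn confidence sets with a multiplicative guarantee on volume. They compete with convex sets by passing through John's ellipsoid. Their criterion is a coverage probability. Ours is an expectation under an adversarial shift, so rare observations cannot be discarded. The scale $\sqrt{d/\log n}$ is classical in the approximation of convex bodies by polytopes [3, 8], and our lower bound uses Maurey's covering argument from that theory.

**Gibbs measures and centroid bodies.** Gibbs averaging [9] and leave-one-out stability [7] are standard tools in learning theory. Our volume estimate uses a matrix form of the Lutwak–Zhang inequality [17]. Inequalities of this form are due to Haddad, Langharst, Putterman, Roysdon and Ye [14], and we include a proof of the case we need.

## 2 Preliminaries

A star body is a set $K=\{x:\|x\|_K\le1\}$, where $\|\cdot\|_K$ is continuous, positively homogeneous, and positive away from the origin. A convex body is a convex star body; it need not be symmetric. We write $|\cdot|$ for the Euclidean or Frobenius norm, $K^\circ$ for the polar body, and $P_n$ for the empirical distribution. Let $b(K)=\max_{|u|=1}\|u\|_K$, and let $\operatorname{Lip}(K)$ be the Lipschitz constant of the gauge. Recall that $\operatorname{vol}(B)^{1/d}\asymp d^{-1/2}$.

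Besides the Brunn–Minkowski and Prékopa theorems and Steiner symmetrization (see [1]), we use the following results.

**(F1) Duality** [4, Theorem 1; 15, Theorem 3.2]. Let $\omega:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be a lower semicontinuous cost that vanishes exactly on the diagonal, and let $d_\omega$ be its optimal transport cost. For $\eta>0$ and $P$ supported in $B$,
$$\sup_{d_\omega(P,Q)\le\eta}\mathbb E_Q\|y\|_K=\min_{s\ge0}\{s\eta+\mathbb E_Ph_s\},\qquad h_s(x)=\sup_y\big(\|y\|_K-s\omega(x,y)\big)\ge\|x\|_K .$$

**(F2) Volume bounds** [6, 19]. Every convex body satisfies $v(K-K)\le4v(K)$. Every origin-symmetric convex body satisfies $v(K)v(K^\circ)\ge c$.

**(F3) Borell's lemma** [5]. There is an absolute constant $C_0\ge1$ such that $\int\ell^2d\mu\le C_0(\int\ell\,d\mu)^2$ for every log-concave probability measure $\mu$ and every seminorm $\ell$.

**(F4) Sudakov's inequality** [1]. If $w_1,\dots,w_J$ have pairwise distances at least $r$ and $g$ is a standard Gaussian vector, then $\mathbb E\max_j\langle w_j,g\rangle\ge c_1r\sqrt{\log J}$, where $c_1>0$ is absolute.

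**(F5) The (B) theorem** [10], in the functional form [11, Theorem 1 and (4)]. If $H$ is even and convex and $\gamma$ is the standard Gaussian measure, then $t\mapsto\log\int e^{-H(e^tx)}d\gamma(x)$ is concave.

We also need an elementary estimate, closely related to [15, Proposition 3.4].

**Lemma 2.1.** *For every star body $K$ and every $P$ supported in $B$,*
$$\mathbb E_P\|x\|_K+\epsilon\,b(K)\le\Phi_\epsilon(K;P)\le\mathbb E_P\|x\|_K+\epsilon\operatorname{Lip}(K).$$
*If $K$ is convex, both inequalities are equalities.*

*Proof.* The upper bound follows by coupling. For the lower bound, choose a unit vector $u$ with $\|u\|_K=b(K)$. For $0<t<\epsilon$, the measure $Q=(1-t)P+t\delta_{(\epsilon/t-1)u}$ satisfies $d_W(Q,P)\le\epsilon$ and
$$\mathbb E_Q\|x\|_K=(1-t)\mathbb E_P\|x\|_K+(\epsilon-t)b(K).$$
Let $t\to0$. For convex $K$, subadditivity gives $\operatorname{Lip}(K)=b(K)$. ∎

Since $K\supset B/b(K)$, we have $v(K)b(K)\ge1$. Hence $R_\epsilon(K;P)\ge\epsilon$ for all $K$ and $P$. On the other hand, $R_\epsilon(B;P)\le1+\epsilon$ and $R_\epsilon(B;\delta_0)=\epsilon$. Therefore
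$$1\le\Delta_{\rm conv}\le\Delta_{\rm star}\le2/\epsilon. \tag{1}$$
A ratio of order $1/\epsilon$ is thus available without any data.

## 3 Learning Robust Star Regularizers

We begin with the unconstrained family.

**Theorem 3.1.** *For $e^{-d}\le\epsilon\le1$ we have $\Delta_{\rm star}\asymp1+n^{-1/d}/\epsilon$. The upper bound is attained by any rule satisfying $R_\epsilon(\hat K;P_n)\le2V_{\rm star}(P_n)$.*

Both of our minimax lower bounds use the same family of sources. For $1\le k\le2n$ and unit vectors $u_1,\dots,u_k$, let
$$P_u=\Big(1-\frac k{2n}\Big)\delta_0+\frac1{2n}\sum_{j=1}^k\delta_{u_j}.$$

**Lemma 3.2.** *For every rule and every $1\le k\le 2n$, there are unit vectors $u_1,\dots,u_k$ such that, under $P_u$, we have $\mathbb E R_\epsilon(\hat K;P_u)\ge k/(4n)$.*

*Proof.* Draw the $u_j$ independently from the uniform measure $\sigma$ on the sphere. Generate the sample from independent labels in $\{0,\dots,k\}$. A given label $j\ge1$ is absent with probability $(1-1/(2n))^n\ge1/2$. Conditionally on its absence, $u_j$ is uniform and independent of $\hat K$.

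By Jensen's inequality and polar coordinates, every star body satisfies
$$\int\|u\|_K\,d\sigma\ge\Big(\int\|u\|_K^{-d}d\sigma\Big)^{-1/d}=\frac1{v(K)} .$$
Each $u_j$ therefore contributes at least $1/(4n)$ to the average of $v(\hat K)\,\mathbb E_{P_u}\|x\|_{\hat K}$. Some choice of the vectors gives at least the average. ∎

*Proof of Theorem 3.1.* For the lower bound, take $k=2n$ and $K=\bigcup_j(B+[0,u_j/\epsilon])$. Its gauge is a minimum of 1-Lipschitz gauges, and $\|u_j\|_K\le\epsilon$. Each segment is covered by at most $1/\epsilon$ unit balls, so $K$ is covered by at most $2n/\epsilon$ balls of radius 2. Since $\epsilon^{-1/d}\le e$, Lemma 2.1 gives
$$V_{\rm star}(P_u)\le2\epsilon\cdot2(2n/\epsilon)^{1/d}\le C\epsilon n^{1/d}.$$
Lemma 3.2 and (1) now give the lower bound.

For the upper bound, let $\delta=d_W(P,P_n)$. The triangle inequality and (F1) show that
$$\Phi_\epsilon(\hat K;P)\le\Phi_{\epsilon+\delta}(\hat K;P_n)\le(1+\delta/\epsilon)\Phi_\epsilon(\hat K;P_n).$$
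Fix a star body $K$, and let $s$ attain the minimum in (F1) for $\Phi_\epsilon(K;P)$. Then
$$R_\epsilon(\hat K;P)\le2(1+\delta/\epsilon)\,v(K)\Big(s\epsilon+\frac1n\sum_ih_s(x_i)\Big).$$
Replacing $x_i$ by an independent copy changes $\delta$ by at most $2/n$. Hence $\mathbb E[\delta h_s(x_i)]\le(\mathbb E\delta+2/n)\mathbb E_Ph_s$, and
$$\mathbb ER_\epsilon(\hat K;P)\le2\Big(1+\frac{\mathbb E\delta+2/n}{\epsilon}\Big)R_\epsilon(K;P).$$

It remains to bound $\mathbb E\delta$. Put $r=3e^2n^{-1/d}$. If $r\ge1$, then $\delta\le2r$. Otherwise, partition $B$ into at most $(3/r)^d=ne^{-2d}$ cells $A$ of diameter at most $2r$. By Cauchy–Schwarz,
$$\mathbb E\delta\le2r+\mathbb E\sum_A|P_n(A)-P(A)|\le2r+e^{-d}\le2r+\epsilon.\qquad∎$$

## 4 Learning Under Convexity

Against convex bodies, the relevant measure of sample size is
$$m=\frac{n\epsilon}{\sqrt d}.$$
Define $\psi(m)=1/\sqrt{\log(em)}$ for $m\ge1$, and $\psi(m)=1/(m\log(e/m))$ for $m<1$.

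**Theorem 4.1.** *For $e^{-d}\le\epsilon\le1$,*
$$\Delta_{\rm conv}\asymp\min\Big\{\frac1\epsilon,\ 1+\sqrt d\,\psi(m)\Big\}.$$
*The lower bound holds for all rules. The upper bound is attained by a rule whose output is always the unit ball of a norm.*

### 4.1 The Lower Bound

We compare the sources $P_u$ with a convex body that contains long segments in the directions $u_j$.

**Lemma 4.2.** *Let $1\le k\le2n$, $T=k/(n\epsilon)$ and $s=\lceil T^2\rceil$. Then*
$$\Delta_{\rm conv}\ge\frac T{12}\binom{2k+s}{s}^{-1/d}.$$

*Proof.* Let $K=B+T\operatorname{conv}\{\pm u_1,\dots,\pm u_k\}$. Then $b(K)\le1$ and $\|u_j\|_K\le1/T$, so $R_\epsilon(K;P_u)\le\frac32\epsilon\,v(K)$.

To bound $v(K)$ we use Maurey's argument. A point of $\operatorname{conv}\{\pm u_j\}$ is the mean of a random vector with values in $\{\pm u_j\}$. The average of $s$ independent copies is at mean squared distance at most $1/s$ from that point. There are at most $\binom{2k+s}s$ possible averages, so $K$ is covered by that many balls of radius 2. Thus $v(K)\le2\binom{2k+s}s^{1/d}$, and Lemma 3.2 completes the proof. ∎

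*Proof of the lower bound in Theorem 4.1.* Put $T_0=\min\{1/\epsilon,\sqrt d\,\psi(m)\}$. By (1), it suffices to prove $\Delta_{\rm conv}\ge cT_0$ when $T_0\ge1$. Take $k=\lceil n\epsilon T_0\rceil\le n$, so that $T\ge T_0$. We show that the binomial coefficient is at most $e^{18d}$. We use the bound $\log\binom{a+b}{a}\le a\log(e(1+b/a))$, whose right side increases in both variables.

Suppose $m\ge1$. Then $n\epsilon T_0\ge1$, so $T\le2T_0$ and $k\le2md$. Also $s\le5T_0^2\le s_0:=5d/\log(em)$. Since $2k/s_0\le m\log(em)\le m^2$,
$$\log\binom{2k+s}s\le s_0\log(e(1+m^2))\le10d .$$

Suppose $m<1$, and put $\ell=\log(e/m)$. From $n\epsilon\ge e^{-d}$ we get $1\le\ell\le2d$. Hence $k\le d/\ell+1\le3d/\ell$, and
$$\frac s{2k}\le\frac k{2m^2d}+\frac12\le\frac2{m^2}.$$
It follows that $\log\binom{2k+s}s\le2k\log(3e/m^2)\le6k\ell\le18d$. ∎

*Remark.* The atom at the origin is only a convenience. It can be moved to a unit vector $u_0$, with $K$ replaced by $K+[0,u_0/\epsilon]$. This body is covered by at most $1/\epsilon\le e^d$ translates of $2K$, so only the constants change. The lower bound therefore also holds for data on the unit sphere.

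### 4.2 A Gibbs Norm

Each matrix $W\in\mathbb R^{N\times d}$ defines a polyhedral penalty $\|Wx\|_\infty$. Our rule averages these penalties, giving more weight to those that are small on the data.

Write $\bar m=\max\{m,1\}$ and $c_0=1/(3C_0)$, and set
$$N=\big\lfloor\min\{\sqrt{\bar m},e^d\}\big\rfloor,\qquad D=Nd,\qquad q=\log(eN),\qquad\lambda=c_0N/\bar m .$$
Since $q\le N\le\sqrt{\bar m}$, we have $\lambda\sqrt q\le c_0$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{N\times d}$. For a finite sequence $S$ of points of $B$, define
$$H_S(W)=\sum_{x\in S}\|Wx\|_\infty,\qquad Z_S(t)=\int e^{-tH_S}d\gamma,\qquad d\mu_S=\frac{e^{-\lambda H_S}}{Z_S(\lambda)}\,d\gamma .$$
The *Gibbs norm* is
$$f_S(x)=\int\|Wx\|_\infty\,d\mu_S(W).$$
It is a norm because $\mu_S$ has a positive density. Let $L_S$ be its unit ball.

We first show that this norm has a small Lipschitz constant, is stable under the addition of a point, and has small training loss.

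**Lemma 4.3.** *The following hold for every $S$.*

1. *$f_S(x)\le\sqrt{2q}\,|x|$ for all $x$.*
2. *If $S'$ is obtained by appending $x\in B$ to $S$, then $f_S(x)\le2f_{S'}(x)$.*
3. *The number $\theta_S=\frac\lambda D\sum_{x\in S}f_S(x)$ lies in $[0,1]$, and for all $\tau\ge1$,*
$$Z_S(\lambda)^{-1/D}\le\tau^{-\theta_S}Z_S(\tau\lambda)^{-1/D}.$$

*Proof.* (1) The density $p=d\mu_S/d\gamma$ is even and log-concave. By Prékopa's theorem, so is the function $\Theta\mapsto\int p(W+\Theta)d\gamma(W)$, which is therefore largest at $\Theta=0$. Hence
$$\int e^{\langle W,\Theta\rangle}d\mu_S=e^{|\Theta|^2/2}\int p(W+\Theta)\,d\gamma(W)\le e^{|\Theta|^2/2}.$$
Each coordinate of $Wx$ is thus subgaussian with variance proxy $|x|^2$. The usual maximal inequality gives $f_S(x)\le\sqrt{2\log(2N)}\,|x|$.

(2) Put $\ell(W)=\|Wx\|_\infty$. Using $1-\lambda\ell\le e^{-\lambda\ell}\le1$ and (F3),
$$f_{S'}(x)=\frac{\int\ell e^{-\lambda\ell}d\mu_S}{\int e^{-\lambda\ell}d\mu_S}\ge\int(\ell-\lambda\ell^2)\,d\mu_S\ge f_S(x)\big(1-\lambda C_0f_S(x)\big).$$
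By part (1), $\lambda C_0f_S(x)\le\sqrt2/3<1/2$.

(3) The derivative of $t\mapsto\log Z_S(e^t)$ at $t=\log\lambda$ is $-D\theta_S$. Since $H_S$ is positively homogeneous,
$$t^DZ_S(t)=(2\pi)^{-D/2}\int e^{-H_S(W)-|W|^2/(2t^2)}dW ,$$
which is nondecreasing in $t$. Hence $\theta_S\le1$. By (F5), the function $t\mapsto\log Z_S(e^t)$ lies below its tangent at $\log\lambda$. That is, $Z_S(\tau\lambda)\le\tau^{-D\theta_S}Z_S(\lambda)$. ∎

### 4.3 The Volume of the Learned Body

We next bound $v(L_S)$ by the partition function. Using $N$ rows gains a factor of $\sqrt q$, which is the source of the logarithm in Theorem 4.1 for $m\ge 1$.

For a convex body $L$, let $U_L$ be uniform on $L$, and define
$$\mathcal A(L)=\{W\in\mathbb R^{N\times d}:\mathbb E\|WU_L\|_\infty\le1\}.$$

**Lemma 4.4.** *For $N\le e^d$ and every convex body $L$, we have $\operatorname{vol}(\mathcal A(L))^{1/D}\le C/(\sqrt q\,v(L))$.*

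*Proof.* We first reduce to a ball. Let $L'$ be a Steiner symmetral of $L$, taken without loss of generality in the last coordinate. Let $\xi(z)$ be the midpoint of the chord of $L$ above $z$. If $(z,t)$ is uniform on $L'$, then both $(z,\xi(z)+t)$ and $(z,\xi(z)-t)$ are uniform on $L$.

Write $W=(Y,w)$, where $w$ is the last column. Suppose that $(Y_1,w)$ and $(Y_2,w)$ belong to $\mathcal A(L)$. The identity
$$\frac{Y_1-Y_2}2z+tw=\frac12\big(Y_1z+(\xi(z)+t)w\big)-\frac12\big(Y_2z+(\xi(z)-t)w\big)$$
shows that $((Y_1-Y_2)/2,w)\in\mathcal A(L')$. By the Brunn–Minkowski inequality, the section of $\mathcal A(L')$ at $w$ has at least the volume of the section of $\mathcal A(L)$ at $w$. Hence $\operatorname{vol}\mathcal A(L)\le\operatorname{vol}\mathcal A(L')$.

Some sequence of successive symmetrals $L_j$ converges to $v(L)B$. Once $L_j\supset(1-\delta)v(L)B$, we have $\mathcal A(L_j)\subset(1-\delta)^{-d-1}\mathcal A(v(L)B)$. Letting $\delta\to0$ gives
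$$\operatorname{vol}\mathcal A(L)\le v(L)^{-D}\operatorname{vol}\mathcal A(B).$$

Let $g$ be standard Gaussian in $\mathbb R^d$. Since $\mathbb E|U_B|\ge1/2$ and $\mathbb E|g|\le\sqrt d$, rotation invariance gives $\mathcal A(B)\subset2\sqrt d\,\mathcal G$, where $\mathcal G=\{W:\mathbb E\|Wg\|_\infty\le1\}$.

Every row of a matrix in $\mathcal G$ has length at most $\sqrt{\pi/2}\le2$. Put $r=\sqrt2/(c_1\sqrt q)$. By (F4), a maximal $r$-separated family of its rows has $J\le e^{q/2}=\sqrt{eN}$ members. Assign each of these rows to itself, and every other row to a member within distance $r$.

There are at most $N^N$ such assignments of indices. The matrices compatible with a given assignment have volume at most $2^{dJ}r^{d(N-J)}\operatorname{vol}(B)^N$. Therefore
$$\operatorname{vol}(\mathcal G)^{1/D}\le N^{1/d}\,r\,\max\{1,2/r\}^{\sqrt{e/N}}\operatorname{vol}(B)^{1/d}\le\frac C{\sqrt{qd}} .$$
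Here we used $N^{1/d}\le e$ and the boundedness of $(C\sqrt{\log(eN)})^{\sqrt{e/N}}$ over $N\ge1$. ∎

**Corollary 4.5.** *For every $S$, we have $v(L_S)\le Cq^{-1/2}Z_S(\lambda)^{-1/D}$.*

*Proof.* By Fubini's theorem, $\int\mathbb E\|WU_{L_S}\|_\infty d\mu_S=\mathbb Ef_S(U_{L_S})\le1$. Markov's inequality gives $\mu_S(2\mathcal A(L_S))\ge1/2$. The Lebesgue density of $\mu_S$ is at most $(2\pi)^{-D/2}/Z_S(\lambda)$. Hence $\operatorname{vol}(\mathcal A(L_S))^{1/D}\ge cZ_S(\lambda)^{1/D}$, and Lemma 4.4 applies. ∎

### 4.4 The Upper Bound

The last ingredient shows that a good convex regularizer forces the partition function to be large. Put $\lambda_*=N/m=N\sqrt d/(n\epsilon)$.

**Lemma 4.6.** *Let $S'$ consist of $n+1$ points of $B$, with empirical distribution $P_{n+1}$. For every convex body $K$,*
$$\epsilon\,Z_{S'}(\lambda_*)^{-1/D}\le C\,R_\epsilon(K;P_{n+1}).$$

*Proof.* Let $a=\mathbb E_{P_{n+1}}\|x\|_K+\epsilon b(K)$, so that $R_\epsilon(K;P_{n+1})=a\,v(K)$. Put $M=(\epsilon\sqrt d/a)(K-K)^\circ$. Since $K\subset K-K$, every $w\in M$ satisfies
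$$|\langle w,x\rangle|\le(\epsilon\sqrt d/a)\|x\|_K\quad\text{for all }x,\qquad\text{and hence}\qquad|w|\le\sqrt d .$$
If all rows of $W$ lie in $M$, then $|W|^2\le D$ and $\lambda_*H_{S'}(W)\le\lambda_*(n+1)\epsilon\sqrt d\le2D$. Integrating over these matrices gives
$$Z_{S'}(\lambda_*)\ge(2\pi)^{-D/2}e^{-5D/2}\operatorname{vol}(M)^N.$$
By (F2), $\operatorname{vol}(M)^{1/d}\ge c\epsilon/(a\,v(K))$, which proves the claim. ∎

*Proof of the upper bound in Theorem 4.1.* Let $S=(x_1,\dots,x_n)$ be the sample, and let $S'$ include a further independent sample $x_{n+1}$. Note that $Z_S(\lambda)\ge Z_{S'}(\lambda)$. Lemma 2.1, Corollary 4.5, and parts (1) and (2) of Lemma 4.3 give
$$\mathbb ER_\epsilon(L_S;P)\le C\,\mathbb E\Big[Z_{S'}(\lambda)^{-1/D}\big(q^{-1/2}f_{S'}(x_{n+1})+\epsilon\big)\Big].$$

Both $Z_{S'}$ and $f_{S'}$ are symmetric in the $n+1$ points. We may therefore replace $f_{S'}(x_{n+1})$ by its average over these points. With $\theta=\theta_{S'}$ and $\tau=\lambda_*/\lambda=\bar m/(c_0m)\ge1$, this average is
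$$\frac{\theta D}{\lambda(n+1)}\le\theta\tau\epsilon\sqrt d .$$

Part (3) of Lemma 4.3 and Lemma 4.6 now give, for every convex body $K$,
$$\mathbb ER_\epsilon(L_S;P)\le C\,\mathbb E\Big[R_\epsilon(K;P_{n+1})\ \tau^{-\theta}\big(1+\theta\tau\sqrt{d/q}\big)\Big].$$
For $0\le\theta\le1$ we have $\theta\tau^{-\theta}\le e\theta(e\tau)^{-\theta}\le1/\log(e\tau)$. Also, $\mathbb ER_\epsilon(K;P_{n+1})=R_\epsilon(K;P)$ by Lemma 2.1. Hence
$$\mathbb ER_\epsilon(L_S;P)\le C\Big(1+\frac{\tau}{\log(e\tau)}\sqrt{\frac dq}\Big)V_{\rm conv}(P).$$

If $m\ge1$, then $\tau=1/c_0$ and $q\ge\frac14\min\{\log(em),d\}$. If $m<1$, then $q=1$ and $\tau=1/(c_0m)$. In both cases the factor is at most $C(1+\sqrt d\,\psi(m))$. When $1/\epsilon$ is the smaller term in the theorem, we output $B$ instead and use $R_\epsilon(B;P)\le(2/\epsilon)V_{\rm conv}(P)$. ∎

## 5 Limits of the Empirical Programs

One might hope to attain Theorem 4.1 by tuning the cost or the radius in the program of [15], or by adding a convexity constraint to it. We consider two programs with a training radius $\eta>0$:

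- **The star program** minimizes $v(K)\sup_{d_\omega(P_n,Q)\le\eta}\mathbb E_Q\|x\|_K$ over star bodies. Here $\omega$ is a cost as in (F1) with $\omega(Ux,Uy)=\omega(x,y)$ for every orthogonal $U$, and the optimal value is assumed finite. This includes $|x-y|^p$ for every $p\ge1$.
- **The convex program** minimizes $R_\eta(K;P_n)$ over convex bodies.

In both cases we evaluate the output by its true robust risk $R_\epsilon(\cdot\,;P)$.

**Theorem 5.1.** *Suppose $e^{-d}\le\epsilon\le1$ and $\log(2n)\le d/(8\log(e^2/\epsilon))$. For each of the two programs there is a distribution $P$ on the unit sphere with the following properties. First, $V_{\rm conv}(P)\le C\epsilon$. Second, for every sample from the support of $P$, every $\eta>0$, and (for the star program) every admissible cost, every minimizer $\hat K$ satisfies $R_\epsilon(\hat K;P)\ge c$.*

The statement holds for each sample separately, so the radius and the cost may be chosen after seeing the data. The proof rests on the shape of the minimizers.

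**Lemma 5.2.** *Let $x_1,\dots,x_n$ be unit vectors.*

1. *Every minimizer of the star program is a union $\bigcup_iA_i$ of closed star-shaped sets, where $A_i$ is invariant under all orthogonal maps fixing $x_i$.*
2. *Every minimizer of the convex program has the form $\operatorname{conv}(rB\cup\{t_1x_1,\dots,t_nx_n\})$ with $r,t_i>0$.*

*Proof.* (1) Let $s$ attain the minimum in (F1) for $\hat K$, and put $a_i=h_s(x_i)\in(0,\infty)$. Let $A_i$ be the closure of
$$\Big\{\frac{ty}{a_i+s\omega(x_i,y)}:0\le t\le1,\ y\in\mathbb R^d\Big\}.$$
This set has the stated symmetry. A star body $K$ contains it exactly when $\|y\|_K\le a_i+s\omega(x_i,y)$ for all $y$. Thus $\hat K$ contains $A=\bigcup_iA_i$. By (F1), every star body containing $A$ has worst-case expectation at most that of $\hat K$.

Suppose $A\ne\hat K$. Since $A$ is closed and star-shaped, some boundary point of $\hat K$ has a neighborhood disjoint from $A$. Decreasing the radial function slightly near that point gives a star body of smaller volume that still contains $A$. This contradicts optimality.

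(2) Take $r=1/b(\hat K)$ and $t_i=1/\|x_i\|_{\hat K}$. The convex hull in the statement is contained in $\hat K$. It has the same value of $b$ and the same gauge at each $x_i$. By Lemma 2.1 and optimality, it cannot have smaller volume, so it equals $\hat K$. ∎

*Proof of Theorem 5.1.* Let $k=1+\lceil d/\log(e^2/\epsilon)\rceil$. Then $2\le k\le d$, $\epsilon^{-k/d}\le e^3$, and $2n\le e^{(k-1)/8}$. Fix a $k$-dimensional subspace $E$. Both distributions will be supported on the unit sphere of $E$.

The body $K=B+\epsilon^{-1}(B\cap E)$ is covered by at most $(3/\epsilon)^k$ balls of radius 2, so $v(K)\le6e^3$. Its gauge is 1-Lipschitz and is at most $\epsilon$ on the unit sphere of $E$. Hence $V_{\rm conv}(P)\le12e^3\epsilon$ for both distributions.

*The star program.* Let $P$ be uniform on the unit sphere of $E$, and rescale so that $v(\hat K)=1$. The angle $\varphi$ between a fixed and a uniform unit vector in $\mathbb R^j$ has law
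$$d\nu_j=\beta_j\sin^{j-2}\varphi\,d\varphi\quad\text{on }[0,\pi],$$
where the normalizing constant $\beta_j$ increases with $j$.

Fix $0<t\le1$. Let $G_i$ be the set of angles $\varphi$ for which the unit vectors at angle $\varphi$ from $x_i$ belong to $tA_i$. Since $A_i$ is star-shaped and has volume at most $\operatorname{vol}B$, we have $\nu_d(G_i)\le t^d$.

Under $\nu_k$, the variable $\sin\varphi$ has density proportional to $z^{k-2}/\sqrt{1-z^2}$ on $[0,1]$. The substitution $z=tz'$ shows that $\nu_k(\sin\varphi\le t)\le t^{k-1}$. On the set where $\sin\varphi>t$, the density of $\nu_k$ is at most $t^{k-d}$ times that of $\nu_d$. Therefore $\nu_k(G_i)\le t^{k-1}+t^k$, and
$$P(\|y\|_{\hat K}\le t)\le2nt^{k-1}.$$
Taking $t=(4n)^{-1/(k-1)}\ge e^{-1/4}$ gives $R_\epsilon(\hat K;P)\ge e^{-1/4}/2$.

*The convex program.* Fix a unit vector $u_0\in E$. Let $P$ be the law of $y=(u_0+u)/\sqrt2$, where $u$ is uniform on the unit sphere of $E\cap u_0^\perp$. Write $x_i=(u_0+u_i)/\sqrt2$. By the standard bound on spherical caps [2, Lemma 2.2], the event $\max_i\langle u,u_i\rangle\le1/2$ has probability at least $1-ne^{-(k-1)/8}\ge1/2$.

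On this event, $w=u-u_0/2$ satisfies $\langle w,x_i\rangle\le0$ for all $i$. By Lemma 5.2, the maximum of $\langle w,\cdot\rangle$ over $\hat K$ is then $r|w|=r\sqrt5/2$. Since $\langle w,y\rangle=1/(2\sqrt2)$, we obtain $\|y\|_{\hat K}\ge1/(r\sqrt{10})$. Finally $v(\hat K)\ge r$, so $R_\epsilon(\hat K;P)\ge1/(2\sqrt{10})$. ∎

## 6 Conclusion

For data in the unit ball and $e^{-d}\le\epsilon\le1$, we determined up to absolute constants how well the Wasserstein-1 robust regularizer can be learned. Against star bodies, the program of [15] is already minimax optimal in order. Against convex bodies, the best guarantee can be much stronger. It is attained by the better of a Gibbs norm and the Euclidean norm, while the two empirical programs can miss it.

Several questions remain.

- **Symmetric convex programs.** Our example for the convex program uses the asymmetry of the source. We do not know whether restricting that program to norms attains Theorem 4.1.
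- **Finer regimes.** Our bounds do not address radii below $e^{-d}$, or the rate at which the ratio approaches one.
- **Other ambiguity sets.** It would be interesting to find the minimax ratio when the risk itself is defined by a Wasserstein-$p$ distance with $p>1$.
- **Computation.** The Gibbs norm is an expectation under a strongly log-concave measure, which suggests approximating it by sampling. We have not analyzed the cost of doing so.
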